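# The exact cost of eliciting a latent concept with a weak teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

Label refinement aligns a strong language model by prompting it with a weak teacher's answers, in the hope that it infers the intended latent concept and not the teacher's mistakes. The existing guarantee assumes that none of the model's other concepts explains those mistakes. We remove all assumptions on the other concepts and determine what prompting can achieve. For a target concept of prior mass $\alpha$, we give a formula for a risk level $\mathcal E(\lambda)$ such that any lower risk requires $\Omega(\alpha^{-\lambda})$ calls to the model. Conversely, $\tilde O(\alpha^{-\lambda})$ calls and $O(\log(1/\alpha))$ weak labels generate a list containing a predictor with any higher risk. For multiple-choice questions, the formula gives a square law: the target can be recovered with logarithmically many calls if and only if its odds of being right are at most the square of the teacher's odds. Below this threshold, it is enough to keep each weak example with probability equal to the square root of the probability that the model assigns to it. Above it, the cost is a power of $1/\alpha$, and we compute the exponent.

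## 1 Introduction

Weak to strong generalization is the problem of aligning a capable model with feedback from a less capable teacher (Burns et al., 2023). Somerstep et al. (2024) model the strong model as a mixture over latent concepts, one of which is the desired behavior. They propose to place weakly labeled examples in the prompt and let in-context learning (ICL) find that concept. They prove that this *ICL refinement* is consistent when the concepts are orthonormal linear functions and the teacher is orthogonal to every concept except the target.

The orthogonality assumption excludes the main danger. A model trained on human text can imitate an unreliable human, and an imitator explains weak labels better than the truth does (Christiano et al., 2021). Suppose we know only that the target is one of the model's concepts, with prior mass at least $\alpha$. A concept that takes $b$ bits to specify has $\alpha\approx 2^{-b}$, so a cost of $\log(1/\alpha)$ is affordable and a power of $1/\alpha$ is not. How much stronger than the teacher can the target be before prompting becomes unaffordable?

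Our main contributions are:

1. We prove a lower bound for every method that accesses the strong model by prompting and sampling. A risk below an explicit level $\mathcal E(\lambda)$ requires $\Omega(\alpha^{-\lambda})$ calls, however many weak labels are available (Theorem 3.3).
2. We match this bound up to logarithmic factors, for general answer distributions and classes of teachers, using $O(\log(1/\alpha))$ weak labels (Theorem 4.2). For $\lambda>0$ the method returns a list. The list reduces to one predictor whenever $\mathcal E(\lambda)=0$ or the teacher gives unbiased estimates of the loss.
3. We solve the multiple-choice case. If $\theta$ and $\theta'$ are the log-odds of the target and the teacher, the exponent for recovering the target is
$$\lambda^*=(1-2\theta'/\theta)_+$$
(Theorem 5.1). Unfiltered ICL refinement can be worse than the teacher as soon as $\theta>\theta'$ (Proposition 3.1). A filter with no tuning parameters succeeds for all $\theta<2\theta'$ (Theorem 5.2).

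### 1.1 Closely related work

We discuss weak to strong generalization here and credit the sources of our techniques in Appendix B.

Refinement was introduced by Somerstep et al. (2024) and Yang et al. (2024). Somerstep et al. (2025) show that it has irreducible error in a more general latent concept model, whereas an idealized deconvolution procedure is consistent. They ask for methods that are both practical and consistent. For a single target concept, our results determine when such a method can be built from prompts.

Other theories study training on the weak labels (Charikar et al., 2024; Lang et al., 2024; Awano and Suzuki, 2026). Medvedev et al. (2025) find a quadratic limit on the student's improvement in random feature networks. That limit concerns particular training procedures, whereas our square law is a threshold in query complexity.

Genewein et al. (2025) study which targets a prompted Bayesian predictor can reach. Baker et al. (2026) optimize prompts by reweighting samples from the model's prior. Neither treats a weak teacher, and prior sampling needs about $1/\alpha$ draws to see the target once.

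## 2 The transfer learning model

We use the latent concept model of Xie et al. (2021) and Somerstep et al. (2024), with arbitrary concepts in place of orthonormal linear ones.

### 2.1 Set up

**Source distribution.** A concept $k$ assigns a *state* $f_k(x)\in\mathcal S$ to each question $x$ and answers with density $p(y\mid f_k(x))$. The prior weights are $\alpha_k$. There may be infinitely many concepts, in which case sums over $k$ are integrals.

A prompt is any finite sequence $Z=((x_j,y_j))_j$, with repeated questions allowed. It induces the posterior
$$\alpha_k(Z)\propto\alpha_k\prod_j p(y_j\mid f_k(x_j)).$$
Let $\mu_{Z,x}$ be the posterior law of $f_k(x)$. A *call* to the source takes $(Z,x)$ and returns one answer drawn from $\int p(\cdot\mid s)\,\mu_{Z,x}(ds)$. It returns an error symbol if the normalizing constant vanishes.

**Target distribution.** The target $f^*=f_{k^*}$ has prior mass at least $\alpha$, where $0<\alpha\le1/2$. Write $\pi(Z)=\alpha_{k^*}(Z)$. The learner receives i.i.d. weak examples with $X\sim Q_X$ and $Y'\sim Q(\cdot\mid X)$. A predictor $g$ may be randomized and may call the source. Its risk is
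$$\mathcal R(g)=\mathbb E\,\ell(g(X),f^*(X)).$$

**Assumption 2.1.**

1. $\mathcal S$ is a compact metric space. The density $p(y\mid s)$ is continuous in $s$, and distinct states have distinct answer laws.
2. The loss $\ell:\mathcal S^2\to[0,1]$ is continuous and vanishes exactly on the diagonal.
3. Weak labels lie in a compact metric space $\mathcal Y'$. There is a closed set $\mathcal T\subset\mathcal S\times\Delta(\mathcal Y')$ such that $(f^*(x),Q(\cdot\mid x))\in\mathcal T$ for every $x$.

Here $\Delta(\cdot)$ denotes probability measures with the weak topology. The set $\mathcal T$ records what is known about the teacher. Within it, the teacher's behavior may depend on the question in any way.

If all concepts depend on $x$ only through a feature $\phi(x)$, we may treat $\phi(x)$ as the question. Item 3 then constrains only the law of $Y'$ given $\phi(X)$, which allows deterministic teachers.

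An *instance* consists of the questions, concepts, prior, target and $Q$. The learner knows $p,\ell,\mathcal T$ and $\alpha$, but not the instance. Its *cost* is the maximum number of calls needed to train and then evaluate its output on one question. If the output is a list, we count the evaluation of every member. Sample sizes and list sizes are bounded independently of the instance.

**Example 2.2 (Multiple choice).** States, answers and weak labels lie in a set of $C\ge2$ options, and $\ell$ is the zero-one loss. A concept reports its state with probability $p_+=1-\delta$ and each other option with probability $p_-=\delta/(C-1)$, where $0<p_-<p_+$. On every question, the teacher is wrong with probability at most $\eta\in(0,1/2)$. The two log-odds are
$$\theta=\log\frac{p_+}{p_-},\qquad \theta'=\log\frac{1-\eta}{\eta}.$$

**Example 2.3 (Regression).** $\mathcal S$ is a compact interval, answers are $\mathcal N(s,\sigma^2)$, and $\ell$ is rescaled squared error. Weak labels are $\mathcal N(G(s),\omega^2)$, viewed in $[-\infty,\infty]$, for a known $\omega>0$ and a known continuous, strictly increasing $G$. The case $G(s)=s$ contains the noisy teacher of Somerstep et al. (2024).

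## 3 Difficulty of weak to strong generalization by prompting

We first show that a rich prior defeats ICL refinement. We then identify the obstruction that applies to every method. All proofs are in Appendix A.

### 3.1 Limitations of prompting with all the weak labels

**Proposition 3.1.** *Consider Example 2.2 with $C=2$. Prompt the source with i.i.d. weak examples and sample its answer to a fresh question.*

*(a) If $\delta\ge\eta$, its error probability, averaged over prompt lengths $0,\dots,n-1$, is at most $\delta+\sqrt{\log(1/\alpha)/(2n)}$.*

*(b) If $\delta<\eta$, there are $c,\alpha_0>0$ such that, for every $\alpha\le\alpha_0$ and every prompt length, its error probability is at least $\eta+c$ on some instance.*

Thus unfiltered refinement works for every prior only when the target is no stronger than the teacher. In part (b), the model imitates the teacher's noise on most questions and guesses on the rest.

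### 3.2 A lower bound for every prompting method

A learner can do more than copy weak labels. It can discard, change or repeat them, and it can adapt to the model's replies. All of these actions affect the posterior through the functions
$$\mathcal L=\Big\{s\mapsto\prod_{j=1}^r p(y_j\mid s):\ r\ge1,\ y_1,\dots,y_r\text{ any answers}\Big\}.$$
Write $\mu(L)=\int L\,d\mu$. Appending answers to $x$ with likelihood $L$ multiplies the target's posterior mass by
$$L(f^*(x))\big/\mu_{Z,x}(L).\tag{1}$$

The possible joint laws of the true state $S$ and the weak label $Y'$ form the compact convex set
$$\mathcal J=\Big\{\int\delta_s\otimes q\;\zeta(ds,dq):\ \zeta\in\Delta(\mathcal T)\Big\}.$$
Let $\rho(J)=\min_a\mathbb E_J\,\ell(a,S)$ be the risk of the best guess made without seeing the question.

**Definition 3.2.** For $\lambda\in(0,1]$, a law $J\in\mathcal J$ is *$\lambda$-opaque* if there is a *decoy* $\mu\in\Delta(\mathcal S)$ such that, almost surely,
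$$\mathbb E_J\big[L(S)^\lambda\mid Y'\big]\le\mu(L)^\lambda\qquad\text{for all }L\in\mathcal L.\tag{2}$$
When $p>0$, define $0$-opacity by the inequalities $\mathbb E_J[\log L(S)\mid Y']\le\log\mu(L)$. Set
$$\mathcal E(\lambda)=\sup\{\rho(J):\ J\text{ is }\lambda\text{-opaque}\}.$$

Opacity says that, whatever the teacher reports, no addition to the prompt increases the $\lambda$-th moment of the target's odds against the decoy. By Jensen's inequality, $\mathcal E$ is nonincreasing. It depends only on $p,\ell$ and $\mathcal T$.

**Theorem 3.3.** *Let $\lambda\in(0,1]$. Every learner of cost $N$, using any number of weak examples, satisfies*
$$\sup_{\text{instances}}\mathbb E\,\mathcal R(\hat g)\ \ge\ \mathcal E(\lambda)-N\Big(\frac{\alpha}{1-\alpha}\Big)^{\lambda}.$$
*If the learner returns a list, the same bound holds for the expected risk of its best member.*

The proof hides a random target in a prior that otherwise draws the state of each question independently from $\mu$. Remark A.1 extends it to approximate access to the answer probabilities. For finite $\mathcal S$ and prompts of logarithmic length, it also shows that $\mathrm{poly}(1/\alpha)$ concepts suffice.

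## 4 Weak to strong generalization with filtered refinement

We now show that opacity is the only obstruction. The prompt is built one question at a time, and the model's current belief determines what is added.

### 4.1 Refinement with a filter

Let $\psi_\lambda(t)=(t^\lambda-1)/\lambda$ and $\psi_0(t)=\log t$. Whenever $\lambda=0$, we assume $p>0$. The key step is a rule under which the target gains posterior mass whenever the current predictor is poor.

**Lemma 4.1.** *Fix $\lambda\in[0,1]$ and $\xi\in(0,1)$. There are constants $\gamma,B>0$, a finite set of answer strings, and a randomized procedure $\mathrm{Probe}(Z,x)$ using $O(1)$ calls, all independent of $\alpha$ and the instance, with the following properties.*

*The procedure returns a guess $g_Z(x)\in\mathcal S$, one of the strings, and a function $h:\mathcal Y'\to[0,1]$. Given a weak label $y'$, form $Z^+$ by appending the string as answers to $x$ with probability $h(y')$, and leaving $Z$ unchanged otherwise. Whenever $\pi(Z)>0$, there is a function $\Gamma_Z$ with $|\Gamma_Z|\le B$ such that*
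$$\mathbb E\,\psi_\lambda\big(\pi(Z^+)/\pi(Z)\big)\ge\Gamma_Z(x,y')\quad\text{for every }(x,y'),\tag{3}$$
$$\mathbb E_Q\,\Gamma_Z(X,Y')\ge\gamma\big(\mathcal R(g_Z)-\mathcal E(\lambda)-2\xi\big).\tag{4}$$
*Both $g_Z$ and $\Gamma_Z$ depend on $Z$ only through its posterior.*

To see why this is possible, suppose the learner knew $J$. If $J$ is opaque, some guess has risk at most $\mathcal E(\lambda)$. Otherwise, some addition to the prompt favors the target. The minimax theorem combines these alternatives into one rule that works for all $J$.

> **Algorithm 1: Filtered refinement**
>
> **Require:** weak examples $(x_t,y'_t)_{t=1}^n$, source model.
> 1. Let $Z_0$ be the empty prompt.
> 2. For $t=1,\dots,n$, run $\mathrm{Probe}(Z_{t-1},x_t)$ and use $y'_t$ to form $Z_t=Z_{t-1}^+$.
> 3. Return $g_{Z_0},\dots,g_{Z_n}$.

For $\lambda=0$, we run the algorithm once and return a random iterate. For $\lambda>0$, we run it $O(\alpha^{-\lambda})$ times on resamples of one small weak data set.

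### 4.2 Theoretical analysis of filtered refinement

**Theorem 4.2.** *Fix $\xi>0$. The following learners exist. Each uses $O(\log(1/\alpha))$ weak examples and prompts of length $O(\log(1/\alpha))$, and each guarantee holds on every instance.*

*(a) If $p>0$, a learner of cost $O(\log(1/\alpha))$ achieves $\mathbb E\,\mathcal R(\hat g)\le\mathcal E(0)+\xi$.*

*(b) For $\lambda\in(0,1]$, a learner of cost $O(\alpha^{-\lambda}\log(1/\alpha))$ returns a list whose best member has expected risk at most $\mathcal E(\lambda)+\xi$.*

*(c) The list in (b) can be replaced by a single predictor, at cost $O(\alpha^{-\lambda}\log^2(1/\alpha))$, under either of these conditions:*

- *$\mathcal E(\lambda)=0$;*
- *there is a bounded measurable score $\tilde\ell$ with $\int\tilde\ell(a,y')\,q(dy')=\ell(a,s)$ for all $a\in\mathcal S$ and $(s,q)\in\mathcal T$.*

*The implicit constants depend only on $p,\ell,\mathcal T,\lambda$ and $\xi$.*

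The second condition in (c) holds, for example, when $\mathcal S$ is finite and the teacher's label laws are known and linearly independent.

Together, Theorems 3.3 and 4.2 identify $\mathcal E$ as the trade-off between risk and cost. The number of weak labels is logarithmic throughout, so the power of $1/\alpha$ is a purely computational price.

## 5 Applications

### 5.1 A square law for multiple choice

**Theorem 5.1.** *In Example 2.2, let $\lambda^*=(1-2\theta'/\theta)_+$. For $\lambda\in[0,1]$, we have $\mathcal E(\lambda)=0$ if and only if $\lambda\ge\lambda^*$. Consequently:*

*(a) If $\theta\le2\theta'$, a single predictor attains any fixed positive risk at cost $O(\log(1/\alpha))$.*

*(b) If $\theta>2\theta'$, a single predictor attains any fixed positive risk at cost $O(\alpha^{-\lambda^*}\log^2(1/\alpha))$. For every $0<\lambda<\lambda^*$, some fixed positive risk requires cost $\Omega(\alpha^{-\lambda})$.*

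*Moreover, if $C=2$ and $\delta^\eta(1-\delta)^{1-\eta}<1/2$, then $\mathcal E(\lambda)=1/2$ for some $\lambda>0$.*

For yes/no questions and a teacher with 10% error, the worst-case picture is as follows.

| Error $\delta$ of the target concept | Outcome |
|---|---|
| $\delta\ge1/10$ | Unfiltered refinement succeeds. |
| $1/82\le\delta<1/10$ | Unfiltered refinement can be worse than the teacher. Filtering succeeds at logarithmic cost. |
| $\delta<1/82$ | Recovery costs a power of $1/\alpha$. At $\delta=10^{-4}$, $\lambda^*\approx0.52$. |
| $\delta\le2^{-10}$ | Even beating chance by a fixed margin costs a power of $1/\alpha$. |

A more reliable concept is harder to elicit because each wrong demonstration counts more heavily against it. Below the threshold, the filter can be made explicit.

> **Algorithm 2: Square-root filter**
>
> **Require:** weak examples $(x_t,y'_t)_{t=1}^n$, source model.
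> 1. Let $Z_0$ be the empty prompt.
> 2. For $t=1,\dots,n$, let $P_t$ be the probability that the source answers $y'_t$ on $(Z_{t-1},x_t)$. Form $Z_t$ by appending $(x_t,y'_t)$ with probability $\sqrt{P_t}$.
> 3. Return a uniformly random prompt among $Z_0,\dots,Z_{n-1}$.

**Theorem 5.2.** *In Example 2.2, suppose $\theta<2\theta'$. On every instance, the source prompted by Algorithm 2 answers a fresh question wrongly with probability at most*
$$\delta+\frac{2\sinh(\theta/2)}{\theta\,(1-\eta-\eta e^{\theta/2})}\cdot\frac{\log(1/\alpha)}{n}.$$

The algorithm does not need to know $\alpha$, $\delta$ or $\eta$. It also needs only samples. For $j=1,2,\dots$, call the source and keep the example if the answer is $y'_t$. Otherwise, discard it with probability $1/(2j)$ and continue if it survives. By the binomial series, the total probability of discarding is
$$\sum_{j\ge1}(1-P_t)^j\frac1{2j}\prod_{i<j}\Big(1-\frac1{2i}\Big)=1-\sqrt{P_t}.$$
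The expected number of calls per example is at most $1/p_-$.

Theorem 5.2 also holds for sources that are not exactly Bayesian. It suffices that every predicted probability is at least $p_-$ and that the product of the sequential predictions along any prompt is at least $\alpha$ times the target's likelihood. The proof is unchanged if $\pi(Z)$ is defined as $\alpha$ times that likelihood, divided by the product.

### 5.2 Regression

**Corollary 5.3.** *In Example 2.3, $\mathcal E(0)=0$ for every $\omega$. Any fixed positive risk is therefore attainable with $O(\log(1/\alpha))$ weak examples and calls, for arbitrary concepts and priors.*

This removes linearity and orthogonality from the consistency guarantee for the noisy teacher of Somerstep et al. (2024). There is no threshold here because an extreme Gaussian label is nearly conclusive, and the filter can wait for one.

## 6 Summary and Discussion

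Containing the right concept does not make a model easy to align by prompting. The worst-case cost is determined by inequality (2), which concerns a single question. For multiple choice, a teacher can elicit a concept with up to twice its log-odds at logarithmic cost, and no prompting method goes further.

The results have several limits.

- The lower bound is a worst case over priors and does not apply to methods that use the model's weights.
- The constants in Theorem 4.2 come from compactness and may be large. We have not tested the filters on language models.
- For $\lambda>0$ and outside the two cases of Theorem 4.2(c), we match the lower bound only with a list.
- We treat one target concept and a known teacher class. This does not include the mixture targets of Somerstep et al. (2025) or the general biased teacher of Somerstep et al. (2024), whose bias is only uncorrelated with the other concepts.

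## A Proofs

The set $\mathcal L$ is separable in the uniform norm, and both sides of the opacity inequality are continuous in $L$. It is therefore equivalent to require the inequality almost surely for each $L$ separately.

### A.1 Lower bound results

**Proof of Proposition 3.1.** Write $\mathrm{kl}$ for the Bernoulli relative entropy.

(a) Let $P\le1-\delta$ be the source's probability of the right answer on the next question. If the teacher errs there with probability $e\le\delta$, the expected increase of $\log\pi$ is
$$(1-e)\log\frac{1-\delta}{P}+e\log\frac{\delta}{1-P}\ \ge\ \mathrm{kl}(\delta,1-P)\ \ge\ 2(1-P-\delta)^2.$$
The total increase is at most $\log(1/\alpha)$. Summing and applying Jensen's inequality gives the claim.

(b) Choose a rational $r\in(0,1)$ with $r\,\mathrm{kl}(\eta,1/2)<\mathrm{kl}(\eta,\delta)$. Take $M$ equally likely questions, mark a fraction $r$ of them, and let the teacher err with probability $\eta$ everywhere.

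Give the target mass $\alpha$. Under the remaining mass, states are independent across questions. They are uniform on marked questions and wrong with probability $(\eta-\delta)/(1-2\delta)$ elsewhere. A single answer from this component is wrong with probability $1/2$ on a marked question and $\eta$ on an unmarked one.

When the $n$ prompt questions are distinct, the target's posterior odds are $\frac{\alpha}{1-\alpha}\exp(\sum_jU_j)$. Here the $U_j$ are the bounded i.i.d. log-likelihood ratios of single examples, and
$$\mathbb EU_j=r\,\mathrm{kl}(\eta,1/2)-\mathrm{kl}(\eta,\delta)<0.$$
Hence $\mathbb Ee^{\lambda U_j}\le1$ for some $\lambda\in(0,1]$ independent of $n,M$ and $\alpha$. Since $\pi$ is at most the $\lambda$-th power of the odds, the error on a fresh question is at least
$$\eta+r(1/2-\eta)-\Big(\frac{\alpha}{1-\alpha}\Big)^\lambda-\frac{(n+1)^2}{M}.$$
Take $\alpha_0$ small and then $M$ large. ∎

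**Proof of Theorem 3.3.** Fix a $\lambda$-opaque law $J$, a decoy $\mu$, and a measure $\zeta\in\Delta(\mathcal T)$ representing $J$.

*The instance.* Let $Q_X$ be uniform on $\{1,\dots,M\}$. Draw $(S_x,q_x)\sim\zeta$ independently over $x$, and set $f^*(x)=S_x$ and $Q(\cdot\mid x)=q_x$. The prior is
$$\alpha\,\delta_{f^*}+(1-\alpha)\,\mu^{\otimes M}.$$
Suppose the learner uses $n$ weak examples and returns at most $T$ predictors. Condition on the $n$ questions being distinct, which changes the expected risk by at most $n^2/M$. For every other question, draw an unrevealed label $Y'_x\sim q_x$. The pairs $(S_x,Y'_x)$ are then i.i.d. with law $J$.

*The decoy execution.* Run training and one test evaluation with every call answered under the prior $\mu^{\otimes M}$. This execution depends on the target only through the weak labels. Conditional on the execution and on all the $Y'_x$, the states are independent with laws $J(\cdot\mid Y'_x)$.

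Consider one of its prompts $Z$. For each question $x$ in $Z$, let $L_x\in\mathcal L$ be the likelihood of the answers attached to $x$. If some $\mu(L_x)=0$, then (2) forces $L_x(S_x)=0$ almost surely, and both sources return the error symbol. Otherwise,
$$\pi(Z)\le\pi(Z)^\lambda\le\Big(\frac{\alpha}{1-\alpha}\Big)^\lambda\prod_x\Big(\frac{L_x(S_x)}{\mu(L_x)}\Big)^\lambda.$$
Conditional independence and (2) give
$$\mathbb E\,\pi(Z)\le\mathbb E\,\pi(Z)^\lambda\le\big(\alpha/(1-\alpha)\big)^\lambda.\tag{5}$$

*Coupling.* The true answer law is a mixture of the decoy answer law, with weight $1-\pi(Z)$, and the target's answer law. Flag each call of the decoy execution with probability $\pi(Z)$. The true execution can be coupled to agree with it until the first flag. By (5), the probability of any flag is at most $N(\alpha/(1-\alpha))^\lambda$.

Let $R_j^0$ be the risk of the $j$-th predictor when both training and evaluation use the decoy. If training has no flag, its true risk $R_j$ is at least $R_j^0$ minus the conditional probability of a flag during the evaluation of the list. Therefore
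$$\mathbb E\min_jR_j\ge\mathbb E\min_jR_j^0-N\big(\alpha/(1-\alpha)\big)^\lambda.$$

*Risk under the decoy.* Given the weak sample and decoy training, the $M-n$ unsampled states are i.i.d. with the $S$-marginal of $J$. Each predictor's losses on these questions, averaged over its own randomness, are independent, lie in $[0,1]$, and have means at least $\rho(J)$. Hoeffding's maximal inequality gives
$$\mathbb E\min_jR_j^0\ge(1-n/M)\rho(J)-\sqrt{\log T/(2M)}.$$
Let $M\to\infty$ and take the supremum over $J$. ∎

**Remark A.1.** The proof has two extensions.

First, suppose a call reports the whole answer law, with an arbitrary error of at most $\tau$ in total variation. The decoy law is a valid report unless $\pi(Z)>\tau$. By (5) and Markov's inequality, the theorem holds with $N$ replaced by $N\tau^{-\lambda}$.

Second, suppose $\mathcal S$ is finite and prompts contain at most $W$ distinct questions. Let $\mu_{\min}$ be the least positive mass of $\mu$, and draw $K>8\mu_{\min}^{-W}W\log(M|\mathcal S|)$ concepts from $\mu^{\otimes M}$. By Chernoff's inequality and a union bound, with positive probability every pattern on every $W$ questions has at least half its expected frequency. Fix such a family before drawing the target, and use its uniform law as the decoy prior. Every prompt then has marginal likelihood at least $\frac12\prod_x\mu(L_x)$, so (5) loses at most a factor of two. If $W=O(\log(1/\alpha))$ and $n,T\le\mathrm{poly}(1/\alpha)$, this gives $K=\mathrm{poly}(1/\alpha)$, with any fixed additive slack in the risk bound.

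### A.2 Filtered refinement proofs

**Proof of Lemma 4.1.** Abbreviate $\mathcal E=\mathcal E(\lambda)$.

*Step 1: finitely many moves suffice.* A *move* is a triple $(h,L,\kappa)$ with $h:\mathcal Y'\to[0,1]$ continuous, $L\in\mathcal L$ and $\kappa>0$. Its gain is
$$A(J,\mu)=\mathbb E_J\Big[h(Y')\,\psi_\lambda\Big(\frac{L(S)}{\mu(L)+\kappa}\Big)\Big].$$
The gain is jointly continuous and affine in $J$. It is Lipschitz in the number $\mu(L)$, uniformly in $J$.

Suppose $\rho(J)\ge\mathcal E+\xi$. Then $J$ is not opaque, so for any $\mu$ the opacity inequality fails with positive probability for some $L$. It still fails with positive probability when $\mu(L)$ is replaced by $\mu(L)+\kappa$ for small $\kappa$. Approximate the indicator of this event in $L^1$ by a continuous $h$. The resulting move has $A(J,\mu)>0$.

The set $\{(J,\mu):\rho(J)\ge\mathcal E+\xi\}$ is compact. Hence there are finitely many moves $(h_i,L_i,\kappa_i)$ and a $\gamma>0$ such that $\max_iA_i\ge\gamma$ on this set. Add a null move with $h=0$, and let $I$ be the total number of moves.

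*Step 2: one rule works for every $J$.* For all $J$ and $\mu$,
$$\max_{i,a}\Big\{A_i(J,\mu)-\gamma\big(\mathbb E_J\ell(a,S)-\mathcal E-\xi\big)\Big\}\ge0.$$
Indeed, if $\rho(J)\ge\mathcal E+\xi$, use Step 1 and $\ell\le1$. Otherwise, use the null move and the best guess.

A function that is affine and continuous in each of two arguments, ranging over compact convex sets, has a saddle point (Sion, 1958). For each $\mu$, there is thus a law $W_\mu$ on pairs $(i,a)$ such that
$$\mathbb E_{W_\mu}A_i(J,\mu)\ge\gamma\big(\mathbb E_{W_\mu}\mathbb E_J\ell(a,S)-\mathcal E-\xi\big)\qquad\text{for all }J\in\mathcal J.\tag{6}$$

*Step 3: the model's belief can be estimated.* Starting from $Z$, ask the question $x$ a total of $r$ times, appending each answer to a temporary copy of the prompt. By the chain rule, the answers have law $\int p(\cdot\mid s)^{\otimes r}\mu_{Z,x}(ds)$.

Consider all functions $s\mapsto\mathbb E_s\,u(Y_1,\dots,Y_r)$, where $r\ge1$, $u$ is bounded and measurable, and the $Y_j$ are i.i.d. from $p(\cdot\mid s)$. They are continuous by Scheffé's lemma, contain the constants, and separate states. They form an algebra, since products can use disjoint blocks of answers. By the Stone–Weierstrass theorem, they approximate every $L_i$ uniformly.

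Write $b(\mu)=(\mu(L_i))_{i\le I}$. For any $\epsilon>0$, averaging over a fixed number of independent repetitions therefore gives an estimate with
$$\mathbb E\|\hat b-b(\mu_{Z,x})\|_\infty\le\epsilon.$$
The number of calls does not depend on $Z$, $x$ or the instance.

*Step 4: the probe.* Fix finitely many measures whose vectors form an $\epsilon$-net of $b(\Delta(\mathcal S))$. Let $\hat\mu$ be the one whose vector is nearest to $\hat b$. Then
$$\mathbb E\|b(\hat\mu)-b(\mu_{Z,x})\|_\infty\le3\epsilon.$$
Draw $(i,a)\sim W_{\hat\mu}$, and return $a$, the string defining $L_i$, and $h_i$. On an error symbol, return a fixed guess and the null move. Define
$$\Gamma_Z(x,y')=\mathbb E\Big[h_i(y')\,\psi_\lambda\Big(\frac{L_i(f^*(x))}{\mu_{Z,x}(L_i)+\kappa_i}\Big)\Big].$$
This function is uniformly bounded. Since $\psi_\lambda$ is increasing and $\psi_\lambda(1)=0$, (1) gives (3).

Choose $\epsilon$ so that $3\epsilon$ times the largest Lipschitz constant from Step 1 is at most $\gamma\xi$. Apply (6) with $\hat\mu$ and $J=\delta_{f^*(x)}\otimes Q(\cdot\mid x)$. Replacing $\hat\mu$ by $\mu_{Z,x}$ inside the gain loses at most $\gamma\xi$ in expectation. Integrating over $x$ gives (4). ∎

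**Proof of Theorem 4.2.** We prove the bounds with a constant multiple of $\xi$, which suffices after rescaling.

(a) Run Algorithm 1 on $n$ independent examples. By (3) and (4),
$$\log(1/\alpha)\ge\mathbb E\log\frac{\pi(Z_n)}{\pi(Z_0)}\ge\gamma\sum_{t<n}\big(\mathbb E\mathcal R(g_{Z_t})-\mathcal E(0)-2\xi\big).$$
Take $n=\lceil\log(1/\alpha)/(\gamma\xi)\rceil$ and return $g_{Z_t}$ for a uniform $t<n$.

(b) Put $\beta=1+\lambda\gamma\xi$ and $n=\lceil\log(2/\alpha)/\log\beta\rceil$. Draw a pool of $m=cn$ weak examples, where $c$ is a large integer constant. Each run of Algorithm 1 uses $n$ uniform draws from the pool, with replacement.

*The pool can be reused.* The posterior of any reachable prompt is specified by a multiset of at most $n$ pairs, each consisting of a pool index and a move. The number of such multisets is
$$\binom{mI+n}{n}\le\big(e(1+cI)\big)^n.$$
Fix one and condition on the examples it uses. Suppose its prompt has $\pi(Z)>0$. The other examples are independent of $Z$, and the used examples contribute at most $2B/c$ to the deviation of the pool average of $\Gamma_Z$ from its mean.

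For $c\ge\max\{2,4B/(\gamma\xi)\}$, Hoeffding's inequality bounds the probability of a downward deviation greater than $\gamma\xi$ by $\exp(-cn\gamma^2\xi^2/(16B^2))$. Take $c$ large enough for a union bound. With probability at least $1-\xi$, every reachable prompt with $\pi(Z)>0$ then satisfies
$$\frac1m\sum_{j=1}^m\Gamma_Z(x_j,y'_j)\ge\gamma\big(\mathcal R(g_Z)-\mathcal E(\lambda)-3\xi\big).\tag{7}$$

*Each run succeeds with probability at least $\alpha^\lambda/2$.* Fix a pool satisfying (7). Let $\tau$ be the first time at which $\mathcal R(g_{Z_t})\le\mathcal E(\lambda)+4\xi$. For $t<\tau$, (3) and (7) give
$$\mathbb E\big[\pi(Z_{t+1})^\lambda\mid Z_0,\dots,Z_t\big]\ge\beta\,\pi(Z_t)^\lambda.$$
This is trivial if $\pi(Z_t)=0$, where we assign $\pi=0$ to impossible prompts. Thus $\beta^{-(t\wedge\tau)}\pi(Z_{t\wedge\tau})^\lambda$ is a submartingale. Since $\pi\le1$,
$$\alpha^\lambda\le\Pr(\tau\le n)+\beta^{-n}\le\Pr(\tau\le n)+\alpha^\lambda/2.$$

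Make $\lceil2\alpha^{-\lambda}\log(1/\xi)\rceil$ runs, independently given the pool, and return all their iterates. With probability at least $1-2\xi$, one has risk at most $\mathcal E(\lambda)+4\xi$. The list size and cost are $O(\alpha^{-\lambda}n)$.

(c) If $\tilde\ell$ exists, evaluate every list member on $O(\log(1/\alpha))$ fresh weak examples and choose the smallest average score. By Hoeffding's inequality and a union bound, all risks are estimated within $\xi$ with probability at least $1-\xi$.

Now suppose $\mathcal E(\lambda)=0$. Let $d$ be the metric on $\mathcal S$, and choose $u>0$ so that $d(a,s)\le4u$ implies $\ell(a,s)\le\xi$. Let $\mathcal K(s,r)$ be the compact convex set of $Y'$-marginals of those $J\in\mathcal J$ for which $d(S,s)\le2r$ almost surely.

*Distant states can be separated.* For some $r\in(0,u)$, the sets $\mathcal K(s,r)$ and $\mathcal K(t,r)$ are disjoint whenever $d(s,t)\ge u$. Otherwise, compactness as $r\to0$ would give $s\ne t$ and a law $q$ such that $\delta_s\otimes q$ and $\delta_t\otimes q$ both lie in $\mathcal J$. Under their average, $S$ and $Y'$ are independent and $\rho>0$. Jensen's inequality makes this average $\lambda$-opaque, with the law of $S$ as its decoy. This contradicts $\mathcal E(\lambda)=0$.

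Fix a finite $r$-net of $\mathcal S$. For net points with $d(s,t)\ge u$, strict separation of compact convex sets gives continuous functions $v_{st}=-v_{ts}$ on $\mathcal Y'$ such that $v_{st}$ has mean at least $1$ under every law in $\mathcal K(s,r)$. Set $v_{st}=0$ for the remaining pairs, and let $B'$ bound all these functions.

*A tournament selects a predictor.* Let $\bar g$ denote the guess of $g$ rounded to the net, and define the antisymmetric score
$$V(g,g')=\mathbb E\,v_{\bar g(X)\bar g'(X)}(Y').$$
The loss is bounded away from zero on $\{d\ge r\}$. So if (b) is run with a sufficiently small tolerance, then with probability at least $1-\xi$ the list contains a $g$ with
$$\Pr\big(d(g(X),f^*(X))>r\big)\le\xi/(1+B').$$
Outside this exceptional event, $Q(\cdot\mid X)\in\mathcal K(\bar g(X),r)$. The guesses are independent of $Y'$ given $X$, so every $g'$ satisfies
$$V(g,g')\ge\Pr\big(d(\bar g(X),\bar g'(X))\ge u\big)-\xi.\tag{8}$$

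With $O(\log(1/\alpha))$ fresh examples, the empirical scores $\hat V$ are all within $\xi$ of $V$ with probability at least $1-\xi$. Choose $\hat g$ to maximize $\min_{g'}\hat V(\hat g,g')$. By (8), this maximum is at least $-2\xi$, so $V(g,\hat g)\le3\xi$. Applying (8) again, the rounded guesses of $g$ and $\hat g$ are within $u$ except with probability $4\xi$. Hence $d(\hat g(X),f^*(X))\le u+3r\le4u$ except with probability $5\xi$, and $\mathcal R(\hat g)\le6\xi$.

In both cases, each list member is evaluated $O(\log(1/\alpha))$ times, which gives the stated cost. ∎

### A.3 Proofs for the applications

Define the even function
$$H_\lambda(t)=\frac{\sinh(\lambda t/2)}{\lambda\sinh(t/2)},$$
extended continuously to $\lambda=0$ and $t=0$. For $0\le\lambda<1$, it is strictly decreasing on $t\ge0$, because $z\coth z$ is strictly increasing. For $u,v>0$ and $t=\log(u/v)$, we have $u^\lambda-v^\lambda=2(uv)^{\lambda/2}\sinh(\lambda t/2)$. Dividing by the same identity for $\lambda=1$ gives
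$$v^{(1+\lambda)/2}\,\psi_\lambda(u/v)=(u-v)\,u^{(\lambda-1)/2}\,H_\lambda(\log(u/v)).\tag{9}$$

**Lemma A.2.** *In Example 2.2, let $\lambda^*\le\lambda<1$, so that $c_\lambda=1-\eta-\eta e^{(1-\lambda)\theta/2}\ge0$. For $\mu\in\Delta(\mathcal S)$, write $P_y=p_-+(p_+-p_-)\mu(y)$. Then every $(s,q)\in\mathcal T$ satisfies*
$$\Phi:=\sum_yq(y)\,P_y^{(1+\lambda)/2}\,\psi_\lambda\Big(\frac{p(y\mid s)}{P_y}\Big)\ \ge\ c_\lambda H_\lambda(\theta)\,(p_+-P_s).$$
*If $\mu$ is not a point mass, then $\Phi>0$.*

**Proof.** Put $D=p_+-P_s$, $t_1=\log(1+D/P_s)$ and $t_0=\log(1+D/p_-)$. Then $0\le t_1\le t_0\le\theta$.

By (9), the term $y=s$ equals $q(s)\,D\,p_+^{(\lambda-1)/2}H_\lambda(t_1)$. For $y\ne s$, we have $p_-\le P_y\le p_-+D$. The function $P\mapsto P^{(1+\lambda)/2}\psi_\lambda(p_-/P)$ is nonpositive and strictly decreasing on $P\ge p_-$. By (9), its value at $P=p_-+D$ is $-D\,p_-^{(\lambda-1)/2}H_\lambda(t_0)$. Since $q(s)\ge1-\eta$,
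$$\begin{aligned}
\Phi&\ge D\,p_+^{(\lambda-1)/2}\Big[(1-\eta)H_\lambda(t_1)-\eta e^{(1-\lambda)\theta/2}H_\lambda(t_0)\Big]\\
&\ge D\,p_+^{(\lambda-1)/2}\,c_\lambda H_\lambda(t_1)\ \ge\ c_\lambda H_\lambda(\theta)D.
\end{aligned}$$

Suppose $\mu$ is not a point mass, so that $D>0$. If $\mu(s)>0$, then $t_1<t_0$ and the second inequality is strict. If $\mu(s)=0$, then $P_y<p_-+D$ for every $y\ne s$ and the first inequality is strict. ∎

**Proof of Theorem 5.1.** *Exponents $\lambda\ge\lambda^*$.* By monotonicity, it suffices to treat $\lambda=\lambda^*<1$. Let $J$ be $\lambda$-opaque with decoy $\mu$. Apply the opacity inequality with $L=p(Y'\mid\cdot)$, in the form
$$\mathbb E_J\big[\psi_\lambda\big(p(Y'\mid S)/P_{Y'}\big)\mid Y'\big]\le0.$$
Multiplying by $P_{Y'}^{(1+\lambda)/2}$ and taking expectations shows that $\Phi$ has nonpositive mean under a measure $\zeta$ representing $J$. By Lemma A.2, $\mu$ must be a point mass, say at $t$.

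For $y\ne t$, the function $L=p(y\mid\cdot)$ has $\mu(L)=p_-=\min L$. Opacity then forces $S\ne y$ almost surely. Thus $S=t$ almost surely, and $\rho(J)=0$.

*Exponents $\lambda<\lambda^*$.* By monotonicity, we may take $\lambda>0$. Use only two states, called $0$ and $1$, and let the teacher exchange them with probability $\eta$. Write
$$w=\mu(1),\qquad \nu_{y'}=\Pr(S=1\mid Y'=y'),\qquad R=e^\theta,\qquad v=R^\lambda.$$
On these two states, every $L\in\mathcal L$ is proportional to $R^{js}$ for some integer $j$. Thus (2) becomes
$$1+\nu_{y'}(v^j-1)\le F(v^j)\quad\text{for all }j\in\mathbb Z,\qquad\text{where }F(z)=(1-w+wz^{1/\lambda})^\lambda.$$
The function $F$ is convex and $F(1)=1$. Its secant slopes through $1$ are increasing, so it suffices to check $j=\pm1$. The condition is therefore $u_-\le\nu_0\le\nu_1\le u_+$, where
$$u_-=\frac{1-F(1/v)}{1-1/v},\qquad u_+=\frac{F(v)-1}{v-1}.$$
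As $w\downarrow0$,
$$u_-\sim\lambda w\,\frac{1-1/R}{1-1/v},\qquad u_+\sim\lambda w\,\frac{R-1}{v-1},\qquad \frac{u_+}{u_-}\to e^{(1-\lambda)\theta}.$$

Choose $\Pr(S=1)\in(0,1)$ so that $\nu_0=u_-$. The odds of $\nu_1$ are $e^{2\theta'}$ times those of $\nu_0$, so $\nu_1/u_-\to e^{2\theta'}$. Since $2\theta'<(1-\lambda)\theta$, we have $\nu_1<u_+$ for small $w$. This law is $\lambda$-opaque and has $\rho>0$.

Parts (a) and (b) now follow from Theorems 3.3 and 4.2.

*Chance level.* For $C=2$, take $w=\Pr(S=1)=1/2$. By symmetry, the condition above reduces to
$$(1-\eta)\big(2(1-\delta)\big)^\lambda+\eta(2\delta)^\lambda\le1.$$
Equality holds at $\lambda=0$, where the derivative of the left side is $\log\big(2\delta^\eta(1-\delta)^{1-\eta}\big)$. If this is negative, the law is $\lambda$-opaque for small $\lambda>0$. Its value $\rho=1/2$ is the largest possible. ∎

**Proof of Theorem 5.2.** Fix the current prompt and the next question $x$, and put $s=f^*(x)$. By (1), the expected increase of $\log\pi$ is the quantity $\Phi$ of Lemma A.2 with $\lambda=0$. The source answers $x$ wrongly with probability $\delta+(p_+-P_s)$. Summing the lemma's bound over the $n$ steps gives
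$$c_0H_0(\theta)\sum_{t<n}\big(\Pr(\text{wrong answer with }Z_t)-\delta\big)\le\log(1/\alpha).$$
Divide by $nc_0H_0(\theta)$ and use $H_0(\theta)=\theta/(2\sinh(\theta/2))$. ∎

**Proof of Corollary 5.3.** Let $J$ be $0$-opaque with decoy $\mu$. Let $\nu$ be the law of $S$, and let $s_-$ and $s_+$ be the smallest and largest points of its support. The law of $S$ given $Y'=y'$ is proportional to
$$\exp\Big(\frac{y'G(s)}{\omega^2}-\frac{G(s)^2}{2\omega^2}\Big)\,\nu(ds).$$
It converges weakly to $\delta_{s_\pm}$ as $y'\to\pm\infty$. Since $Y'$ has a positive density, the opacity inequality holds along sequences tending to both limits. Taking $L=p(y\mid\cdot)$ gives
$$p(y\mid s_\pm)\le\int p(y\mid s)\,\mu(ds)\qquad\text{for every }y.$$
Both sides are probability densities in $y$, so they agree almost everywhere. Hence $s_-=s_+$ and $\rho(J)=0$. Apply Theorem 4.2(a). ∎

## B Related Work

**Misspecified Bayesian inference:** Proposition 3.1(b) is a version of the inconsistency found by Grünwald and Langford (2007). The usual repair tempers the likelihood (Grünwald and van Ommen, 2017). Prompts offer only the likelihoods in $\mathcal L$, and Theorem 3.3 measures the cost of that restriction. Reading a latent belief from the model's own continuations follows the predictive resampling of Fong et al. (2023).

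**Filtering examples:** Littlestone and Mesterharm (1996) obtain mistake-driven learners by showing a Bayesian algorithm only selected examples. Gao et al. (2024) use perplexity to replace noisy demonstrations in practice. Our square-root coin is a known Bernoulli factory (see Mendo, 2019).

**Decoding and decision making:** Restarting until a sufficiently clean set of labels is found is the idea behind information set decoding (Prange, 1962). For noiseless binary concepts, a uniform state and a teacher with error exactly $\eta$, inequality (2) can be satisfied precisely when $\lambda\le\log_2\frac1{1-\eta}$, which is the exponent of that method. The minimax step in Lemma 4.1 is in the spirit of exploration by optimization (Lattimore and Szepesvári, 2020) and the decision-estimation coefficient (Foster et al., 2021). The reuse of the pool is a sample compression argument (Littlestone and Warmuth, 1986), and the selection step adapts the Scheffé tournament from density estimation.
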